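# AN ASYMMETRY THEOREM FOR NON-LINEAR PROGRAMMING, AND THE LIMITS OF HYPERBOLIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Summary.** A convex semialgebraic function $f$ with Lipschitz gradient is constructed for which the dual of a linearly constrained problem has no exact finite formulation as a convex program in terms of $f$. As in linear programming, the right-hand side of the primal is required to enter only the objective of the dual, and to enter it affinely. The conclusion holds even if auxiliary variables and any finite number of semidefinite, exponential and hyperbolic constraints are allowed. The proof also shows that hyperbolic programming does not reach every convex semialgebraic set: the non-negative polynomials of degree at most six in three variables do not form a projected section of any hyperbolicity cone.

**1. Introduction.** Wolfe [21] sought a duality for convex programs as symmetric as that of linear programming. His dual is written with the functions of the primal, but it retains the primal variables and is not a convex program. The form given by Dennis [4] eliminates those variables at the cost of a new function, the Legendre transform. Linear and quadratic programming suffer from neither defect. The same was later found for second-order cone and semidefinite programming [2], where the dual is again a program of the same kind.

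Can both defects always be avoided? Suppose that a convex function $f$ may be used in a program as often as we please, together with the standard convex constraints. We ask whether the dual can then be written down too. This paper proves three negative results, all concerning exact formulations with finitely many variables and constraints.

(a) There is a differentiable convex semialgebraic $f$ for which the dual cannot be so written (Theorem 5).

(b) Hyperbolic programming cannot describe the non-negative sextic polynomials in three variables, or the non-negative quartic polynomials in four, even if duals of hyperbolicity cones are admitted (Theorem 3).

(c) No finite list of further cones, semialgebraic or tame in the sense of Sec. 2, enables hyperbolic programming to describe all compact convex semialgebraic sets (Theorem 4).

The closest earlier result is Scheiderer's theorem [19] that some convex semialgebraic sets have no semidefinite representation; see also [3, 7]. Hyperbolic programming [10] contains semidefinite programming and has been proposed as a stronger means of certifying non-negativity [17]. A recent preprint [15] shows that it is strictly more expressive, so Scheiderer's theorem does not cover it. Saunderson's obstruction [18] applies to hyperbolic polynomials whose irreducible factors have bounded degree. Here the degree is unrestricted. I know of no earlier convex semialgebraic set shown to have no hyperbolic representation, and of no earlier result like (a).

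Two ideas are borrowed. The passage from a representation to a factorization is due to Gouveia, Parrilo and Thomas [9]. Testing it at a generic point against translates of a non-negative form is Scheiderer's method, in the form given by Fawzi [7]. The new steps are Theorem 2, which replaces the sums of squares available in the semidefinite case, and the argument of Theorem 4, which distinguishes a cone from its dual.

**2. The problems.** Let $f$ be convex and differentiable on $\mathbb R^n$. For linear constraints Wolfe's problems are

*Primal problem.* Minimize $f(x)$ subject to $Ax\ge b$.

*Dual problem.* Maximize $f(x)-u(Ax-b)$ subject to $\nabla f(x)=uA,\ u\ge0$.

The vector $b$ is absent from the dual constraints, and the dual objective is affine in $b$. We retain these two features and allow the dual to be otherwise arbitrary. The simplest constraints, $x=b$, will suffice. Accordingly, *a dual for $f$* is any set $\Omega\subset\mathbb R^n\times\mathbb R$ such that

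$$f(b)=\sup\{y\cdot b-r:\ (y,r)\in\Omega\}\quad\text{for all }b.\tag{1}$$

Wolfe's dual gives the set of points $(\nabla f(x),\,x\cdot\nabla f(x)-f(x))$. The epigraph of the Legendre transform is another dual.

A set is *representable* by a family of closed convex cones if it is an affine image of $L\cap K$, where $L$ is an affine subspace and $K$ is a finite product of members of the family. To allow the use of $f$ is to include the cone

$$K_f=\operatorname{cl}\{(x,\tau,r):\ \tau>0,\ \tau f(x/\tau)\le r\}.$$

This admits all constraints built from $f$ by affine substitution, sums, maxima, perspectives and auxiliary variables. We write $K^*$ for the dual of a cone $K$, and $C^+$ for the cone of affine functions non-negative on a set $C$.

*Hyperbolicity cones.* A form $p$ of degree $d$ on a subspace $V\subset\mathbb R^N$ is *hyperbolic* with respect to $e\in V$ if $p(e)>0$ and, for every $X\in V$, the roots $\lambda^e_1(X)\ge\dots\ge\lambda^e_d(X)$ of $p(\lambda e-X)$ are real. These roots are the *eigenvalues* of $X$. The *hyperbolicity cone* $\Lambda$ consists of the $X$ with no negative eigenvalue. Orthants, second-order cones and semidefinite cones are examples.

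By Gårding [8], $\Lambda$ is closed and convex, and any point of its interior in $V$ may serve as $e$. The theorem of Helton and Vinnikov [11, 13] reads:

*For $X,X'\in V$ there are real symmetric $d\times d$ matrices $S,S'$ such that*

$$p(\alpha X+\beta X'+\gamma e)=p(e)\det(\alpha S+\beta S'+\gamma I)\quad\text{for all }\alpha,\beta,\gamma.\tag{2}$$

Thus $\alpha X+\beta X'+\gamma e$ has the eigenvalues of the matrix on the right.

The sum $\operatorname{tr}_eX$ of the eigenvalues is linear in $X$, being the derivative of $\log p$ at $e$ in the direction $X$. The sum $\|X\|_e^2$ of their squares is a quadratic form. It vanishes exactly on the largest subspace contained in $\Lambda$, along which $p$ is constant. On $\Lambda$ we have $\|X\|_e\le\operatorname{tr}_eX$.

If $X'=e'$ is interior, then $S'$ is positive definite, and the eigenvalues of $X$ with respect to $e'$ are the roots of $\det(\lambda S'-S)$. Hence the number of non-zero eigenvalues, called the *rank* of $X$, does not depend on $e$. Since $S'\preceq(\operatorname{tr}S')I$, the minimax principle gives

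$$\lambda_i^{e'}(X)\ge\lambda_i^e(X)/\operatorname{tr}_e e'\qquad(X\in\Lambda).\tag{3}$$

*Tame sets.* A set or map is called *tame* if it is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. This includes everything defined by finitely many polynomial, exponential and logarithmic relations and quantifiers. Besides the usual properties of dimension, we use two facts [5, 6]:

- A tame family of non-empty sets has a tame selection.
- A tame map on an open set is analytic on a dense open subset.

Fix an integer $k\ge4$. We admit closed convex cones of three types:

(i) hyperbolicity cones;

(ii) duals of hyperbolicity cones;

(iii) cones consisting of the non-negative combinations of a tame set of dimension at most $k$.

Type (iii) includes every tame closed convex cone in $\mathbb R^{k+1}$, and so the exponential and power cones. It also includes cones of arbitrarily high dimension.

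**Lemma 1.** *Each type is preserved on passing from $K$ to a face, or to a tangent cone $\operatorname{cl}(K+\mathbb RX)$ with $X\in K$.*

*Proof.* For type (i), every face of a hyperbolicity cone is a hyperbolicity cone in its span [14]. The tangent cone is given by the localization of [1], as we now verify. Let $X$ have rank $r$. In (2), take $S=\operatorname{diag}(D,0)$ with $D$ positive definite of order $r$, and let $S'_{22}$ be the lower right block of $S'$. Then

$$q(X')=\lim_{t\to0}t^{r-d}p(X+tX')$$

exists, is a form in $X'$, and satisfies $q(X'+\gamma e)=q(e)\det(S'_{22}+\gamma I)$ with $q(e)>0$. So $q$ is hyperbolic. The block $S'_{22}$ is positive definite exactly when $X+tX'$ is interior to $\Lambda$ for small $t>0$. The cone of $q$ therefore has the same interior as the tangent cone, and equals it.

For type (ii), the exposed faces of $K^*$ are the duals of the tangent cones of $K$, and the tangent cones of $K^*$ are the duals of the exposed faces of $K$. Every face is reached by passing finitely often to an exposed face. The assertion thus follows from that for type (i).

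For type (iii), let $\Sigma$ generate $K$. A face $F$ is generated by $\Sigma\cap F$. A tangent cone $T$ is the closed conical hull of $\Sigma\cup\{-X\}$. Let $U$ be the largest subspace in $T$. Project $\Sigma$ on $U^\perp$, normalize the non-zero vectors, and take the closure. The resulting set is compact, tame and of dimension at most $k$. It lies in the pointed cone $T\cap U^\perp$, so its conical hull is closed and equals that cone. Adjoining a basis of $U$ and its negatives gives a generating set for $T$. ∎

The following is the factorization theorem of [9], adapted to allow closures.

**Theorem 1.** *Let $C\ne\emptyset$ be representable by cones of types (i)–(iii). There are finitely many cones $K_j$ of these types, and tame maps $X_j:\operatorname{cl}C\to K_j$ and $Z_j:C^+\to K_j^*$, such that*

$$\ell(x)=\sum_jX_j(x)\cdot Z_j(\ell)\qquad(x\in\operatorname{cl}C,\ \ell\in C^+).\tag{4}$$

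*Type (iii) is needed only if it occurs in the representation.*

*Proof.* We apply the conic duality theorem twice. It says that if an affine subspace $L$ meets the relative interior of a closed convex cone $F$, then every affine function of $w$ that is non-negative on $L\cap F$ agrees on $L$ with $c+Z\cdot w$, for some $c\ge0$ and $Z\in F^*$.

Write $C=\pi(L\cap K)$, and let $F$ be the smallest face of $K$ containing $L\cap K$. Then $L$ meets the relative interior of $F$. Let $N$ be the linear space of triples $(\ell,c,Z)$ with $\ell(\pi w)=c+Z\cdot w$ on $L$. The duality theorem gives

$$C^+=\{\ell:\ (\ell,c,Z)\in N\text{ for some }(c,Z)\in\mathbb R_+\times F^*\}.\tag{5}$$

Let $G$ be the smallest face of $\mathbb R_+\times F^*$ containing all pairs $(c,Z)$ that occur in (5). For $x\in\operatorname{cl}C$, the linear function $(\ell,c,Z)\mapsto\ell(x)$ is non-negative on the part of $N$ where $(c,Z)\in G$. A second application gives $X\in G^*$ with $\ell(x)=X\cdot(c,Z)$ on $N$. There is no constant term, since $0\in N$.

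Faces of products are products of faces. Each factor of $G^*$ therefore arises from $\mathbb R_+$, or from a face of a factor of $K$, by repeatedly taking tangent cones. Lemma 1 gives its type. Tame selections of $X$ and of $(c,Z)$ now yield (4). ∎

**3. The hyperbolic obstruction.** Call a non-zero, non-negative form $R$ of degree $2m>0$ *rigid* if no non-zero form of degree $m$ vanishes at all its real zeros. Two classical forms are rigid.

The first is Robinson's sextic [16],

$$R(h)=\sum_{i=1}^3h_i^2\prod_{j\ne i}(h_i^2-h_j^2),\tag{6}$$

which is non-negative by Schur's inequality. It vanishes at $(1,1,1)$, $(1,1,0)$ and their images under permutations and sign changes. The cubics vanishing at these points are spanned by cubics that are even or odd in each variable. Up to permutation, such a cubic is $\alpha h_1h_2h_3$ or $h_1(\alpha h_1^2+\beta h_2^2+\gamma h_3^2)$. In the first case $\alpha=0$. In the second, $\alpha+\beta=\alpha+\gamma=\alpha+\beta+\gamma=0$, so the cubic is again zero.

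The second is the quartic $\sum_{i=1}^5\prod_{j\ne i}(h_i-h_j)$, which is non-negative [12]. It depends only on differences, so it is a form in four variables. It vanishes at each sum of two distinct unit vectors. A quadratic form in the differences has a matrix $Q$ with zero row sums. If it vanishes at these points, then $2Q_{ij}=-Q_{ii}-Q_{jj}$ for $i\ne j$. The row sums give $Q_{ii}=-\operatorname{tr}Q$ for each $i$, whence $Q=0$.

**Theorem 2.** *Let $R$ be rigid of degree $2m$, let $\Lambda$ be a hyperbolicity cone, and let $Z\in\Lambda^*$. Let $X(h)\in\Lambda$ be analytic and of constant rank for $h$ near $0$. If $Z\cdot X(h)\le R(h)$ near $0$, then*

$$Z\cdot X(h)=O(|h|^{2m+1}).$$

*Proof.* Factor out the largest subspace in $\Lambda$, so that each $\|\cdot\|_e$ is a Euclidean norm. Put $X_0=X(0)$, and let $r$ be its rank. We may suppose $r\ge1$. Since $0\le Z\cdot X(h)\le R(h)$, we have $Z\cdot X_0=0$, and the Taylor series of $Z\cdot X(h)$ has no terms of degree below $2m$. Let $\rho\ge0$ be its part of degree $2m$. We must show that $\rho=0$.

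*First step: a quadratic bound.* Let $e$ be any interior point, let $X\in\Lambda$ have rank $r$, and suppose

$$0<\lambda\le\lambda_r^e(X_0),\qquad\delta:=\|X-X_0\|_e\le\lambda/2.$$

We claim that

$$Z\cdot X\le 4\delta^2(Z\cdot e)/\lambda.\tag{7}$$

By (2), represent $X_0$ by $\operatorname{diag}(D,0)$ with $D\succeq\lambda I$, and $X-X_0$ by a block matrix $\Delta$ of operator norm at most $\delta$. Both matrices $D\pm\Delta_{11}$ are at least $(\lambda/2)I$. Because $X$ has rank $r$,

$$\Delta_{22}=\Delta_{21}(D+\Delta_{11})^{-1}\Delta_{12}\preceq(2\delta^2/\lambda)I.$$

Put $\gamma=4\delta^2/\lambda$. The matrix of $2X_0-X+\gamma e$ has a positive definite upper left block, with Schur complement

$$\gamma I-\Delta_{22}-\Delta_{21}(D-\Delta_{11}+\gamma I)^{-1}\Delta_{12}\succeq0.$$

Hence $2X_0-X+\gamma e\in\Lambda$. Applying $Z$ gives (7).

*Second step: the choice of $e$.* Fix an interior point $e_0$. For $\varepsilon>0$ put $\eta=\varepsilon^{2m}$, and let $e=e(\varepsilon)$ maximize

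$$\log p(X)-Z\cdot X-\eta\operatorname{tr}_{e_0}X$$

over the interior of $\Lambda$. A maximizer exists because this function tends to $-\infty$ at the boundary and at infinity. Stationarity gives

$$\operatorname{tr}_eX=Z\cdot X+\eta\operatorname{tr}_{e_0}X\quad\text{for all }X.\tag{8}$$

Taking $X=e$, we find $Z\cdot e\le d$ and $\operatorname{tr}_{e_0}e\le d/\eta$. By (3),

$$\lambda_r^e(X_0)\ge c\eta,\qquad\text{where }c=\lambda_r^{e_0}(X_0)/d>0.\tag{9}$$

Let $W_\varepsilon(h)$ be the coordinate vector of $X(\varepsilon h)/\eta$ in a basis orthonormal for $\|\cdot\|_e$. By (8),

$$|W_\varepsilon(h)|\le\eta^{-1}\operatorname{tr}_eX(\varepsilon h)\le R(h)+\operatorname{tr}_{e_0}X(\varepsilon h)\tag{10}$$

on any bounded set of $h$, once $\varepsilon$ is small.

*Third step: the limit.* The coordinates of $X(h)$ span a finite-dimensional space of analytic germs. Choose a basis $\psi_i$ adapted to the order of vanishing at $0$, so that the lowest homogeneous parts of the $\psi_i$ are linearly independent. If these parts have degrees $d_i$, the functions $\varepsilon^{-d_i}\psi_i(\varepsilon h)$ converge to them uniformly on bounded sets.

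Each coordinate of $W_\varepsilon$ is a linear combination of these functions. By (10) and the independence of the limits, the coefficients stay bounded. Along a sequence $\varepsilon\to0$, therefore, $W_\varepsilon$ converges to a polynomial map $W$ satisfying

$$|W(h)|\le R(h)+\operatorname{tr}_{e_0}X_0\quad\text{for all }h.$$

On a line through the origin along which $R$ vanishes, $W$ is bounded and hence constant. Each homogeneous part of $W$ of positive degree thus vanishes at all zeros of $R$. By rigidity the parts of degrees $1,\dots,m$ are zero, since a part of lower degree can be raised to degree $m$ by multiplying it by a power of $h_1$. Consequently

$$|W(h)-W(0)|=O(|h|^{m+1}).$$

Fix $h$ so small that $|W(h)-W(0)|<c/2$. By (9), we may apply (7) to $X(\varepsilon h)$ with $\lambda=c\eta$, for all small $\varepsilon$ in the sequence. Divide by $\eta$ and pass to the limit:

$$0\le\rho(h)\le(4d/c)\,|W(h)-W(0)|^2=O(|h|^{2m+2}).$$

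Since $\rho$ is a form of degree $2m$, it is zero. ∎

**Lemma 2.** *Let $R$ be rigid of degree $2m$. Let $X(h)\in K$ and $Z(v)\in K^*$ be analytic near $0$, with $X(h)\cdot Z(v)\le R(v-h)$. Suppose that $K$ is of type (i) and $X$ has constant rank, or that $K$ is of type (ii) and $Z$ has constant rank. Then $X(h)\cdot Z(0)=O(|h|^{2m+1})$.*

*Proof.* The first case is Theorem 2. In the second, let $\rho(h,v)$ be the part of degree $2m$ in the Taylor series of $X(h)\cdot Z(v)$. There are no lower terms, and $0\le\rho(h,v)\le R(v-h)$. For any vector $a$, the polynomial $\rho(h+ta,v+ta)$ is bounded in $t$, and so constant. Hence $\rho(h,0)=\rho(0,-h)$. The right side vanishes by Theorem 2, applied to the hyperbolicity cone $K^*$. ∎

**Theorem 3.** *Let $P$ be the cone of non-negative polynomials of degree at most $2m$ in $q$ variables, where $q\ge3$ and $2m\ge6$, or $q\ge4$ and $2m\ge4$. Neither $P$ nor $P^*$ is the closure of a set representable by hyperbolicity cones and their duals.*

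*Proof.* Take the appropriate rigid form $R$ above, in the first three or four variables. Evaluation of the polynomial $R(\,\cdot-h)\in P$ at $v$ gives $R(v-h)$. This is symmetric in $h$ and $v$. If either $P$ or $P^*$ were such a closure, Theorem 1 would therefore give

$$R(v-h)=\sum_jX_j(h)\cdot Z_j(v),$$

with tame maps and cones of types (i) and (ii).

Rank is bounded, integer-valued and lower semicontinuous. So there is a point $h_0$ near which all these maps are analytic, and those with values in hyperbolicity cones have constant rank. Every term of the sum is non-negative, and hence at most $R(v-h)$. Applying Lemma 2 at $(h_0,h_0)$ and summing gives $R(h)=O(|h|^{\deg R+1})$, which is impossible. ∎

**4. The asymmetry theorems.** Identify $\mathbb R^n$ with the polynomials $y(t,w)$ of degree at most $6k$ in $t\in\mathbb R$ and $w\in\mathbb R^3$. Let $\nu(t,w)$ be the vector of monomials, so that $y(t,w)=y\cdot\nu(t,w)$. Put $Q=[-1,1]^4$ and

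$$Y=\{y:\ |y(t,w)|\le1\text{ on }Q\}.$$

This set is compact, convex and semialgebraic. Its polar is the convex hull of $\pm\nu(Q)$. Thus the epigraph $M$ of its support function $\sigma_Y$ is generated by the four-dimensional set

$$\{(\pm\nu(t,w),1):\ (t,w)\in Q\}.$$

So $M$ is itself a cone of type (iii), and the polar of $Y$ is a section of it. For $Y$ we have the opposite conclusion.

**Theorem 4.** *The set $Y$ is not the closure of a set representable by cones of types (i)–(iii). In particular, given any finite list of tame closed convex cones, some compact convex semialgebraic set is not representable by that list together with all hyperbolicity cones and their duals.*

*Proof.* The second assertion follows from the first by taking $k$ large. Suppose that the first is false.

Let $R$ be the sextic (6), and let $\kappa$ be its maximum on $[-2,2]^3$. Among the polynomial curves $s:\mathbb R\to\mathbb R^3$ of degree at most $k$, let $\Pi$ be the open set of those mapping $[-1,1]$ into $(-1,1)^3$. For $s\in\Pi$, the polynomial $1-R(w-s(t))/\kappa$ belongs to $Y$. For $(t,w)\in Q$, the affine function $y\mapsto\kappa(1-y(t,w))$ belongs to $Y^+$. Theorem 1 gives

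$$R(w-s(t))=\sum_jX_j(s)\cdot Z_j(t,w)\qquad(s\in\Pi,\ (t,w)\in Q).\tag{11}$$

By Carathéodory's theorem and tame selection, each term of type (iii) splits into finitely many terms

$$\mu(s)\,g(s)\cdot Z_j(t,w).\tag{12}$$

Here $\mu\ge0$ and $g$ are tame, and $g$ takes its values in a generating set of $K_j$ of dimension at most $k$. All terms remain non-negative.

Pass to dense open subsets $\Pi'$ of $\Pi$ and $Q'$ of the interior of $Q$ on which:

- all the maps are analytic;
- those with values in hyperbolicity cones have locally constant rank;
- the Jacobian of each $g$ has locally constant rank, necessarily at most $k$;
- each $\mu$ is locally positive or locally zero.

The map $(s,t)\mapsto(t,s(t))$ is open. So there is an $s_0\in\Pi'$ such that $(t,s_0(t))\in Q'$ for all $t$ in some interval.

Let $E_t$ be the three-dimensional space of linear functionals $s\mapsto a\cdot s(t)$, with $a\in\mathbb R^3$. By polynomial interpolation, the sum of any $k+1$ of these spaces is direct. The row space $J_g$ of the Jacobian of $g$ at $s_0$ has dimension at most $k$. It therefore meets $E_t$ non-trivially for at most $k$ values of $t$. Choose $t_0$ in the interval so that

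$$J_g\cap E_{t_0}=\{0\}\quad\text{for every }g,\tag{13}$$

and put $w_0=s_0(t_0)$.

We claim that, for $(t,w)=(t_0,w_0)$, each term (12) vanishes for all $s$ near $s_0$. We may suppose that $\mu>0$ near $s_0$. On the affine space

$$H=\{s:\ s(t_0)=w_0\}$$

the left side of (11) is zero. Hence $g(s)\cdot Z_j(t_0,w_0)=0$ on $H$ near $s_0$. The annihilator of the direction space of $H$ is $E_{t_0}$. By (13), the restriction of $g$ to $H$ has the same rank at $s_0$ as $g$ itself. The constant rank theorem then shows that every value of $g$ at a point sufficiently near $s_0$ is also taken on $H$ near $s_0$. This proves the claim.

Now put $t=t_0$, $w=w_0+v$ and $s=s_0+h$ in (11), regarding $h\in\mathbb R^3$ as a constant curve. The left side becomes $R(v-h)$, so Lemma 2 applies to each term of type (i) or (ii). At $v=0$ these terms are $O(|h|^7)$, and all the others vanish. Hence $R(h)=O(|h|^7)$, a contradiction. ∎

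We can now answer the question of Sec. 1.

**Theorem 5.** *The function*

$$f(x)=\max_{y\in Y}\left(x\cdot y-\tfrac12|y|^2\right)$$

*is convex and semialgebraic, and has a Lipschitz gradient. No dual for $f$, in the sense of (1), is representable by $K_f$ together with cones of types (i)–(iii).*

*Proof.* The maximizer is the Euclidean projection of $x$ on $Y$. It equals $\nabla f(x)$, and the stated properties of $f$ follow.

By conjugacy,

$$f(x)=\min_z\left(\sigma_Y(z)+\tfrac12|x-z|^2\right),$$

and the recession function of $f$ is $\sigma_Y$. Hence $(x,\tau,r)\in K_f$ exactly when there are $z$ and $r'$ with

$$(z,r')\in M,\qquad|x-z|^2\le2\tau(r-r'),\qquad\tau\ge0,\qquad r\ge r'.$$

Thus $K_f$ is representable by $M$ and a second-order cone. Its inclusion adds nothing to types (i)–(iii).

Suppose that $\Omega$ is a representable dual for $f$. Its projection $C$ on the $y$-space is then representable by types (i)–(iii). By (1), $r+f(0)\ge0$ on $\Omega$, so

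$$\sigma_Y(b)=\sup_{t>0}\frac{f(tb)-f(0)}t=\sup_{(y,r)\in\Omega}\ \sup_{t>0}\left(y\cdot b-\frac{r+f(0)}t\right)=\sup_{y\in C}y\cdot b.$$

The convex set $C$ therefore has closure $Y$, contrary to Theorem 4. ∎

**5. The state of affairs.** Call a family of constraints *closed under duality* if $C^+$ is representable by it whenever $C$ is. Call it *universal* if it represents every closed convex semialgebraic set.

TABLE. Duality and scope of families of constraints.

| Constraints admitted | Closed under duality | Universal |
|---|---|---|
| Linear | YES (a) | NO |
| Semidefinite | YES (a) | NO [19] |
| Hyperbolic | ? | NO (b) |
| Hyperbolic and dual hyperbolic | YES (a) | NO (b) |
| These, and all tame closed convex cones in $\mathbb R^{k+1}$ | YES (a) | NO (c) |
| All of these, and the function $f$ of Theorem 5 | NO (d) | NO (c) |

(a) By (5), with Lemma 1 where hyperbolicity cones occur.

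(b) Theorem 3.

(c) Theorem 4, and the representation of $K_f$ in the proof of Theorem 5.

(d) Theorem 5, since the epigraph of the Legendre transform is a section of $(\operatorname{epi}f)^+$.

The question mark is not resolved here, because our obstruction applies equally to hyperbolicity cones and to their duals. Theorem 3 also leaves undecided the quartics in three variables, and the polynomials of degree six or more in two.

**6. Critique.** The function of Theorem 5 meets all of Wolfe's hypotheses. Under the constraints $x=b$, both of his problems have solutions and their values agree. The difficulty is solely that the dual constraint $y\in\nabla f(\mathbb R^n)=Y$ cannot be stated convexly with the means that sufficed for the primal.

The example is large, with $n=20475$ already for $k=4$. Some degeneracy is also necessary. A compact convex semialgebraic set whose boundary is Nash-smooth and has strictly positive curvature is representable by second-order cones [20]. Nothing has been proved here about approximate formulations.

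Nor does Theorem 5 exclude new convex functions formed from the derivatives of $f$. In the smooth, non-degenerate case these do suffice. Let $f$ be of class $C^3$, with positive definite Hessian near a polytope $B$. The function

$$T_v(x)=f(x)+\nabla f(x)\cdot(v-x)$$

has Hessian $-\nabla^2f(x)+O(|v-x|)$. In a sufficiently fine triangulation of $B$, it is therefore concave on each simplex having $v$ as a vertex.

Assign to each simplex $S$ a variable $x_S\in S$, and impose the convex constraints

$$T_v(x_S)\ge y\cdot v-r\qquad(v\text{ a vertex of }S).$$

Averaging over the vertices shows that they imply $f(z)\ge y\cdot z-r$ on $B$. Conversely, if that inequality holds, they are met by taking $x_S$ to minimize $f(x)-y\cdot x$ on $S$. They thus give a convex dual, satisfying (1) for $b\in B$, made from the same tangent planes as Wolfe's.

**REFERENCES**

1. M. F. Atiyah, R. Bott and L. Gårding, *Lacunas for hyperbolic differential operators with constant coefficients I*, Acta Math. **124**, 109–189 (1970)
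2. A. Ben-Tal and A. Nemirovski, *Lectures on modern convex optimization*, SIAM, Philadelphia, 2001
3. M. Bodirsky, M. Kummer and A. Thom, *Spectrahedral shadows and completely positive maps on real closed fields*, arXiv:2206.06312
4. J. B. Dennis, *Mathematical programming and electrical networks*, Technology Press, Cambridge, Mass., 1959
5. L. van den Dries and C. Miller, *On the real exponential field with restricted analytic functions*, Israel J. Math. **85**, 19–56 (1994)
6. L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. **84**, 497–540 (1996)
7. H. Fawzi, *The set of separable states has no finite semidefinite representation except in dimension 3×2*, Comm. Math. Phys. **386**, 1319–1335 (2021)
8. L. Gårding, *An inequality for hyperbolic polynomials*, J. Math. Mech. **8**, 957–965 (1959)
9. J. Gouveia, P. A. Parrilo and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res. **38**, 248–264 (2013)
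10. O. Güler, *Hyperbolic polynomials and interior point methods for convex programming*, Math. Oper. Res. **22**, 350–377 (1997)
11. J. W. Helton and V. Vinnikov, *Linear matrix inequality representation of sets*, Comm. Pure Appl. Math. **60**, 654–674 (2007)
12. A. Lax and P. D. Lax, *On sums of squares*, Linear Algebra Appl. **20**, 71–75 (1978)
13. A. S. Lewis, P. A. Parrilo and M. V. Ramana, *The Lax conjecture is true*, Proc. Amer. Math. Soc. **133**, 2495–2499 (2005)
14. B. F. Lourenço, V. Roshchina and J. Saunderson, *Hyperbolicity cones are amenable*, Math. Program. **204**, 753–764 (2024)
15. OpenAI, *Hyperbolicity cones without semidefinite lifts*, preprint, github.com/openai/math (October 2026)
16. R. M. Robinson, *Some definite polynomials which are not sums of squares of real polynomials*, Selected Questions of Algebra and Logic, Nauka, Novosibirsk, 1973, pp. 264–282
17. J. Saunderson, *Certifying polynomial nonnegativity via hyperbolic optimization*, SIAM J. Appl. Algebra Geom. **3**, 661–690 (2019)
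18. J. Saunderson, *Limitations on the expressive power of convex cones without long chains of faces*, SIAM J. Optim. **30**, 1033–1047 (2020)
19. C. Scheiderer, *Spectrahedral shadows*, SIAM J. Appl. Algebra Geom. **2**, 26–44 (2018)
20. C. Scheiderer, *Smooth hyperbolicity cones are second-order cone representable*, arXiv:2509.17121
21. P. Wolfe, *A duality theorem for non-linear programming*, Quart. Appl. Math. **19**, 239–244 (1961)
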